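# The Critical Cooling Exponent for Simulated Annealing in Decentralized Formation Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N\ge n+2$ agents in $\mathbb R^n$, $n\ge2$, which attract or repel one another along the edges of a connected graph and do not start in a common hyperplane. X. Chen proposed a decentralized law for steering them to a target configuration, and suggested from simulations that annealing overcomes its spurious equilibria. We determine how fast one may cool, once the law is smoothed near collisions and given a repulsion proportional to the temperature. A temperature of order $t^{-\gamma}$ gives almost sure convergence to every target on every such graph if $0<\gamma<1/\kappa$, where $\kappa\le\log_2n+4$ depends only on $n$. No exponent above $1/\log_2n$ has this property. For a generic target, the critical exponent is exactly $1/(s-1)$, where $s$ is the length of the derived flag of the control system. At or below it, the probability of convergence tends to one as the schedule is stretched in time. Above it, the probability is zero for all sufficiently stretched schedules.

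## I. Introduction

In an undirected formation, agents move only by attracting or repelling their neighbors. Let $\mathbb G=(V,E)$ be a connected graph on $V=\{1,\dots,N\}$, and let $V_i$ be the set of neighbors of $i$. The positions $\vec a_i\in\mathbb R^n$ obey
$$
\frac{d}{dt}\vec a_i=\sum_{j\in V_i}u_{ij}\,(\vec a_i-\vec a_j),\qquad u_{ij}=u_{ji}.\tag{1}
$$
The task is to bring each $\vec a_i$ to a position $\vec b_i$, where both configurations have the same centroid. Each $u_{ij}$ may use only $\vec a_i-\vec a_j$, $\vec b_i-\vec b_j$, the time, and a source of noise belonging to the edge.

System (1) is controllable on generic configurations when the control is centralized [2]. Decentralized gradient laws stabilize the shape of an infinitesimally rigid formation locally [3], and global results are known for triangulated formations [4]. Stronger goals have been reached outside the present model. The law in [5] fixes the orientation by velocities that are not along the edges, and the almost global planar law in [6] uses internal states and communication.

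Chen [1] found a law within the model for which $\sum_i|\vec a_i-\vec b_i|^2$ is a Lyapunov function. This law can have a continuum of equilibria. He therefore added exponentially decaying noise to each $u_{ij}$, observed in simulations that sample paths approach the target, and left the analysis open.

Classical annealing theory does not settle the question. There the obstacle is an energy barrier, and the critical schedules are logarithmic [7], [8]; see [9] for an application to swarms. Here there is no barrier, and the obstacle is that both control and noise act in too few directions. The closest results concern such degenerate diffusions. Baudoin, Hairer and Teichmann [10] prove convergence in probability under logarithmic cooling on certain compact homogeneous spaces. Elamvazhuthi and Berman [11] stabilize a fixed probability density for nonholonomic agents. In [12], a point is stabilized by noise, but full actuation near that point is needed.

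What we add is a polynomial schedule that needs no knowledge of the graph, together with the exact exponent at which annealing stops working for a generic target. We use the law of [1] with the two local modifications of Section II. Throughout, $n\ge2$, $N\ge n+2$, and the agents do not start in a hyperplane. We also prove that the unmodified system of [1], cooled at a small exponential rate, has almost no collision-free sample path converging to a given generic target.

Section II gives the control law and the main results. Section III bounds the distance to the target by a dissipation functional. Section IV proves convergence below the critical exponent, and Section V proves failure above it and gives examples.

## II. An Annealed Law for Decentralized Formation Control

### A. The control law

Let $H=\{x\in\mathbb R^N:\sum_ix_i=0\}$. A configuration with centroid zero is an $N\times n$ matrix $p$ with rows $\vec a_i$ and columns in $H$. These matrices form a Euclidean space $P$ of dimension $d=n(N-1)$. Let $P^\circ$ be the set of those of rank $n$. For a target $q\in P$, put
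$$
y=p-q,\qquad \Phi=\tfrac12|y|^2 .
$$
For an edge $e=(i,j)$, let $z_e=\vec a_i-\vec a_j$, $z_e^*=\vec b_i-\vec b_j$, $\alpha_e=\vec e_i-\vec e_j\in H$ and $A_e=\alpha_e\alpha_e^\top$. Each $B\in\mathfrak{gl}(H)$ defines a vector field $Y_B(p)=Bp$, and (1) reads $\dot p=\sum_eu_eY_{A_e}$.

Fix any $\varepsilon>0$ and a smooth radial function $\ell>0$ on $\mathbb R^n$ with $\ell(z)=|z|$ for $|z|\ge\varepsilon$. Put $X_e=Y_{A_e}/\ell(z_e)$ and $Xf=(X_ef)_{e\in E}$. A *schedule* is a positive, continuous, piecewise $C^1$, nonincreasing function $T(t)$ tending to zero. We write $\beta=1/T$.

With one independent Wiener process $w_e$ for each edge, consider the Itô equation
$$
d\vec a_i=\sum_{j\in V_i}\Big(u_{ij}\,dt+\frac{\sqrt{2T}}{\ell(\vec a_i-\vec a_j)}\,dw_{ij}\Big)(\vec a_i-\vec a_j),\qquad
u_e=\frac{\langle z_e^*-z_e,z_e\rangle+T\omega(z_e)}{\ell(z_e)^2},\tag{2}
$$
where $\omega(z)=2n+2-4\langle z,\nabla\ell\rangle/\ell$. For $|z_e|\ge\varepsilon$,
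$$
u_e=\frac{\langle z_e^*,z_e\rangle}{|z_e|^2}-1+\frac{2(n-1)T}{|z_e|^2}.
$$
So (2) differs from the stochastic system of [1] only by the smoothing and by the last term. That term is the usual divergence correction. It makes the generator equal to
$$
\mathcal L=\sum_e\big(TX_e^2+(T\operatorname{div}X_e-X_e\Phi)X_e\big),
$$
which is symmetric for the Gaussian weight $e^{-\beta\Phi}$.

All derivatives of the coefficients of (2) are bounded, so solutions exist for all time. Since (2) can be read as a linear equation with bounded adapted coefficients, it preserves the rank of $p$.

### B. The depth of a target

Define the derived flag
$$
\mathfrak d_1=\operatorname{span}\{A_e\},\qquad \mathfrak d_{j+1}=\mathfrak d_j+[\mathfrak d_j,\mathfrak d_j],\qquad D^j(p)=\{Bp:B\in\mathfrak d_j\}.
$$
Let $B_{ef}=\alpha_e\alpha_f^\top$, and let $\operatorname{dist}(e,f)$ be the distance in the line graph of $\mathbb G$.

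**Lemma 1.** *The space $\mathfrak d_j$ lies in the span of the $B_{ef}$ with $\operatorname{dist}(e,f)<2^{j-1}$. For $j\ge3$, it contains every $B_{ef}$ with $\operatorname{dist}(e,f)<3\cdot2^{j-3}$.*

*Proof.* The number $c_{ef}=\langle\alpha_e,\alpha_f\rangle$ is $2$, $\pm1$ or $0$ according as $\operatorname{dist}(e,f)$ is $0$, $1$ or larger. The first claim follows from $B_{ef}B_{gh}=c_{fg}B_{eh}$. We prove the second by induction.

*Base case.* Put $K_{ef}=B_{ef}-B_{fe}$. If $e,f$ are adjacent, then
$$
[A_e,A_f]=c_{ef}K_{ef},\qquad [A_e,K_{ef}]=2(B_{ef}+B_{fe})-2c_{ef}A_e .
$$
If $e,f,g$ is a shortest path in the line graph, then
$$
[A_e,K_{fg}]=c_{ef}(B_{eg}+B_{ge}),\qquad [K_{ef},K_{fg}]=2K_{eg}-c_{fg}K_{ef}-c_{ef}K_{fg}.
$$
This settles $j=3$.

*Inductive step.* Let $R=3\cdot2^{j-3}\le\operatorname{dist}(e,h)<2R$. Choose adjacent $f,g$ with $\operatorname{dist}(e,f)<R$ and $\operatorname{dist}(g,h)<R$. Then $[B_{ef},B_{gh}]=\pm B_{eh}$. ∎

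Thus the $A_e$ generate $\mathfrak{gl}(H)$, which is the fact behind the controllability result of [2]. For $q\in P^\circ$, we call the least $s$ with $D^s(q)=P$ the **depth** of $q$. We have $s\ge2$, since $D^1(q)$ is orthogonal to the infinitesimal rotations of $q$.

We call $q\in P^\circ$ **regular** if every $\dim D^j$ is constant near $q$. These dimensions are ranks of polynomial matrices. Hence the regular targets form an open set of full measure, and they all have the same depth.

We will use the following consequence of Lemma 1:
$$
\text{if }p(0)\in P^\circ\text{, then the law of }p(t)\text{ is absolutely continuous for all }t>0.\tag{3}
$$
Indeed, the time change $\int T\,dt$ and Girsanov's theorem reduce (3) to the diffusion generated by $\sum_eX_e^2$. The brackets of the $X_e$ span $P$ at $p(0)$, so this diffusion has a density by Hörmander's theorem [13].

### C. Main results

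For $\gamma>0$ and $\tau\ge1$, consider the schedule
$$
T(t)=\min\{1,(\tau/t)^\gamma\}.\tag{4}
$$
Put $\kappa=4+\lceil\log_2\frac{n+1}3\rceil$. Then $\kappa=4$ in the plane, $\kappa=5$ in space, and $\kappa\le\log_2n+4$ in general.

**Theorem 2.** *Let $\mathbb G$ be connected, $n\ge2$ and $N\ge n+2$. Use (4) with $\gamma<1/\kappa$ and any $\tau\ge1$. For every $q\in P$ and every $p(0)\in P^\circ$, the solution of (2) satisfies*
$$
|p(t)-q|^2=O(t^{-\gamma}\log t)\qquad\text{almost surely.}
$$

**Theorem 3.** *Let $\mathbb G,n,N$ be as above, let $q$ be regular of depth $s$, and let $p(0)\in P^\circ$. Let $\pi(\gamma,\tau)$ be the probability that $p(t)\to q$ under (2) and (4).*

*a) If $\gamma\le1/(s-1)$, then $\pi(\gamma,\tau)\to1$ as $\tau\to\infty$.*

*b) If $\gamma>1/(s-1)$, then $\pi(\gamma,\tau)=0$ for all large $\tau$. If moreover $1/\gamma$ is not an integer, this holds for all $\tau\ge1$.*

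*Remark I.* The conditions on $N$ and $p(0)$ in Theorem 2 cannot be dropped. Agents that start in a hyperplane stay in it, and $n+1$ agents cannot reverse their orientation.

*Remark II.* A path has $s-1\ge\log_2n$ (Section V-C). By Theorem 3, the best possible $\kappa$ in Theorem 2 is therefore $\log_2n+O(1)$.

## III. Dissipation Inequalities

In this section $T\in(0,1]$ is fixed, and $\rho$ is an absolutely continuous probability measure on $P$ with finite second moment. We write $\rho(f)=\int f\,d\rho$, and $\|\cdot\|$, $\|\cdot\|_\infty$ for the norms of $L^2(\rho)$, $L^\infty(\rho)$. Constants $C$ never depend on $T$ or $\rho$.

For a vector field $Z$, put $\delta(Z)=Z\Phi-T\operatorname{div}Z$. Then
$$
\delta(\varphi Z)=\varphi\,\delta(Z)-TZ\varphi,\qquad \delta([Z,Z'])=Z\delta(Z')-Z'\delta(Z),\tag{5}
$$
and $\mathcal Lf=-\sum_e\delta((X_ef)X_e)$. The **dissipation** of $\rho$ is its Fisher information in the usual dual form,
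$$
I=I_T(\rho)=\sup_{\varphi_e\in C_c^\infty(P^\circ)}\ \sum_e\rho\big(2\delta(\varphi_eX_e)-\varphi_e^2\big).
$$
We may assume $I<\infty$ in this section. Scaling $\varphi$ gives
$$
\Big|\sum_e\rho\big(\delta(\varphi_eX_e)\big)\Big|\le\sqrt I\,\|\varphi\|.\tag{6}
$$
Inequality (6) extends to all $\varphi_e\in C^\infty(P^\circ)$ such that $\varphi_e$ and $X_e\varphi_e$ are $O(1+|p|)$. To see this, multiply by cutoff functions of $L^{-1}\log\det(p^\top p)$ and $L^{-1}\log(1+|p|^2)$. Their $X_e$-derivatives are $O(1/L)$, so we may let $L\to\infty$.

We may take $\varphi_e=X_e\Phi$ in (6), since $X_e^2\Phi$ is bounded. As $\operatorname{div}X_e$ is bounded too, we get the first inequality in
$$
\|X\Phi\|^2\le C(T+I),\qquad\quad |y|\le C|X\Phi|\ \text{ for large }|y|.\tag{7}
$$
The second follows by considering the longest edge.

### A. Integration by parts along brackets

Put $\delta_B\varphi=\delta(\varphi Y_B)=(Y_B\Phi-nT\operatorname{tr}B)\varphi-TY_B\varphi$. From (5) and $[Y_B,Y_{B'}]=-Y_{[B,B']}$, we obtain
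$$
T\delta_{[B,B']}=\delta_B\delta_{B'}-\delta_{B'}\delta_B.\tag{8}
$$
Fix a basis $\mathcal B_j$ of each $\mathfrak d_j$, and define the bounded functions
$$
v=\frac1{1+|y|^2},\qquad m=\big(T+v|y|^2\big)^{1/2},\qquad \xi_j=\Big(T+v^2\sum_{B\in\mathcal B_j}(Y_B\Phi)^2\Big)^{1/2}.
$$
Let $\Xi_j=\xi_1\cdots\xi_j$ and $\Xi_0=1$.

For functions that may depend on $T$, write $\varphi\prec g$ if $\varphi$ is smooth on $P^\circ$ and, for all $r\ge0$ and $B_1,\dots,B_r$,
$$
|Y_{B_1}\cdots Y_{B_r}\varphi|\le C_{B_1,\dots,B_r}\,T^{-r/2}g .
$$
This relation is preserved by sums and products, and $v\prec v$.

The functions $vY_B\Phi$ and $\sqrt v\,y$ have bounded $Y$-derivatives of all orders. The derivatives of order $r\ge1$ of $x\mapsto(T+|x|^2)^{1/2}$ are $O(T^{(1-r)/2})$. Therefore
$$
m\prec m,\qquad \xi_j\prec\xi_j,\qquad vY_B\Phi\prec\xi_j\ \text{ for }B\in\mathfrak d_j .
$$
Also, $\varphi\prec m$ for every fixed $\varphi\in C_c^\infty(P)$ that vanishes at $q$.

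**Lemma 4.** *Let $B\in\mathfrak d_j$ and $\Theta=T+\|y\|^2$.*

*a) If $g$ is bounded and $\varphi\prec v^jg$, then $T^{j-1}|\rho(\delta_B\varphi)|\le C\sqrt I\,\|\Xi_{j-1}g\|$.*

*b) $\|v^j\Xi_jm\|^2\le C\big(T^j\Theta+\|m\|_\infty^2I\big)$.*

*c) If $\varphi\prec m$ and $\varphi$ vanishes outside a fixed ball, then*
$$
|\rho(\delta_B\varphi)|\le C\big(\sqrt{\Theta\,T^{1-j}I}+T^{1-j}I\big).
$$

*Proof.* We prove a) by induction on $j$.

*Base case.* Apply (6) to $\varphi Y_{A_e}=\varphi\,\ell(z_e)X_e$, noting that $v\,\ell(z_e)$ is bounded.

*Inductive step.* Let $\varphi\prec v^{j+1}g$ and $B,B'\in\mathfrak d_j$. Then $\delta_B\varphi\prec v^j\xi_jg$, and likewise for $B'$. So (8) and the induction hypothesis give
$$
T^j|\rho(\delta_{[B,B']}\varphi)|\le C\sqrt I\,\|\Xi_jg\|.
$$
The same bound holds for elements of $\mathfrak d_j$, because $T\le\xi_j$.

For b), put $M_i=T^{i-1}\|v^j\xi_i\cdots\xi_jm\|^2$ for $1\le i\le j+1$. Fix $i\le j$, and let $\psi=v^j\xi_{i+1}\cdots\xi_jm$. For $B\in\mathcal B_i$, take $\varphi_B=\psi^2v^2Y_B\Phi\prec\psi^2\xi_i$. Then
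$$
\sum_{B\in\mathcal B_i}\delta_B\varphi_B\ge\psi^2\big(\xi_i^2-T-C\sqrt T\xi_i\big)\ge\psi^2\big(\tfrac12\xi_i^2-CT\big).
$$
Since $\psi\le Cv^im$, part a) applies at level $i$ with $g=m\psi\xi_i$. It yields
$$
M_i\le CM_{i+1}+C\|m\|_\infty\sqrt{IM_1}.
$$
Combining these inequalities with $M_{j+1}\le T^j\Theta$ proves b).

For c), apply a) with $g=v^{j-1}m$, and then b) at level $j-1$. At level $0$, part b) is trivial. ∎

### B. Distance to the target

All the fields $Y_B$ are tangent to the set of degenerate configurations, so no number of brackets makes them span there. The main point of the next proof is to go around this set, which has codimension two when $N=n+2$.

**Lemma 5.** *a) Let $q\in P^\circ$ have depth $s$. Let $\chi\in C_c^\infty(P;[0,1])$ equal $1$ near $q$ and be supported where $D^s=P$. Then*
$$
\rho(\Phi)\le C\big(T+T^{1-s}I+\rho(1-\chi)\big).
$$
*b) For every $q\in P$,*
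$$
\rho(\Phi)\le C\big(T+T^{-\kappa}I\big).
$$

*Proof.* For any fixed $\chi\in C_c^\infty(P)$,
$$
\chi|y|^2\le\delta(\chi y)+CT.\tag{9}
$$

a) Write $\chi y=\sum_{B\in\mathcal B_s}\varphi_BY_B$ with $\varphi_B\in C_c^\infty(P)$ vanishing at $q$. By (7), $|y|^2\le\chi|y|^2+C(1-\chi)+C|X\Phi|^2$. So (7), (9) and Lemma 4c) give
$$
\Theta\le C\big(T+\rho(1-\chi)+\sqrt{\Theta\,T^{1-s}I}+T^{1-s}I\big),
$$
and a) follows.

b) Suppose first that $\mathbb G$ is a tree with $N=n+2$. Any two edges are at distance at most $n$, so $\mathfrak d_{\kappa-1}=\mathfrak{gl}(H)$ by Lemma 1. Now let $\chi$ be a cutoff equal to $1$ on a ball so large that $|y|^2\le\chi|y|^2+C|X\Phi|^2$.

Fix a column $x$ of $p\in P^\circ$, and let $\tilde y$ be the same column of $y$. We identify vector fields that move only this column with $H$-valued functions. Let $\Pi$ be the orthogonal projection of $H$ onto the orthogonal complement of the other columns. It has rank two and does not depend on $x$. Put
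$$
f=\chi\tilde y,\quad g=\tfrac12(f+\Pi f),\quad h=\Pi x,\quad \eta=h/T,\quad \zeta=\frac1{1+|\eta|^2},\quad U=\zeta h .
$$
By (5), the field
$$
Z=[U,g]-T^{-1}\big(\delta(U)g-\delta(g)U\big)
$$
satisfies $\delta(Z)=0$. We have
$$
\partial_xU=\zeta\Pi-2\zeta^2\eta\eta^\top,\qquad \operatorname{div}U=2\zeta-2\zeta^2|\eta|^2,\qquad 2g-\Pi g=f .
$$
Substituting these gives $T(f-Z)=Sh$, where
$$
S=\zeta f\eta^\top+2\zeta^2\big(g\eta^\top-\langle g,\eta\rangle\mathrm{Id}\big)+\zeta\big(g\tilde y^\top-\delta(g)\mathrm{Id}-T\partial_xg\big).
$$
Since $\Pi$ annihilates the other columns, the vector field $Sh$ equals $S\Pi p$. Expanding $S\Pi=\sum_{B\in\mathcal B_{\kappa-1}}\varphi_BB$, we conclude that
$$
T\delta(f)=\sum_B\delta_B\varphi_B.\tag{10}
$$

We claim that $\varphi_B\prec m$. The projection $\Pi$ is a smooth function on a compact Grassmannian on which $GL(H)$ acts smoothly. So all its $Y$-derivatives are bounded. For $\Lambda\in GL(H)$, we have $h(\Lambda p)=\Pi(\Lambda p)\Lambda h(p)$. So all $Y$-derivatives of $\eta$ are $O(|\eta|)$, and those of $\zeta$ and $\zeta\eta$ are bounded uniformly in $T$. Finally, $f$, $g$, $g\tilde y^\top$, $\delta(g)$ and $T\partial_xg$ are all $\prec m$ and vanish outside the support of $\chi$. This proves the claim.

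Apply Lemma 4c) to (10), and sum over the columns. With (7) and (9), this gives
$$
\Theta\le C\big(T+\sqrt{\Theta\,T^{-\kappa}I}+T^{-\kappa}I\big),
$$
which proves b) for the tree.

In a general graph, every edge lies in a subtree with $n+2$ vertices. Let $p'$ be the centered configuration of these vertices. It is an orthogonal projection of $p$. For $e$ in the subtree, $X_e$ depends only on $p'$ and moves only $p'$. By (6), the law of $p'$ therefore has dissipation at most $I$. The tree case gives $\|z_e-z_e^*\|^2\le C(T+T^{-\kappa}I)$ for every edge, and b) follows because $\mathbb G$ is connected. ∎

## IV. Convergence to the Target Configuration

For $T(t_0)\le1$, let $\mathbf P_{t_0}$ be the law of (2) started at time $t_0$ from the Gaussian distribution proportional to $e^{-\beta(t_0)\Phi}$. The next lemma is the $L^2$ argument of [8], with a Feynman–Kac weight added.

**Lemma 6.** *Let $W(t,p)$ be piecewise continuous in $t$ and smooth in $p$. On bounded time intervals, let it be bounded above and have polynomially bounded $p$-derivatives of all orders. Suppose that, for some $\lambda\ge0$,*
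$$
\rho(2W+\dot\beta\Phi)\le\tfrac12\beta I_T(\rho)+\lambda\dot\beta/\beta\qquad\text{for all }\rho\text{ and }t\ge t_0.\tag{11}
$$
*Put $\mathcal W(t)=\int_{t_0}^tW(r,p(r))\,dr$. Then, for $0<b\le\beta(t)$,*
$$
\mathbf E_{t_0}\exp\Big(\frac{\beta(t)-b}2\Phi(p(t))+\mathcal W(t)\Big)\le\beta(t)^{\lambda/2}\Big(\frac{\beta(t_0)}b\Big)^{d/4}.\tag{12}
$$
*If also $W\le0$ and $\dot\beta\le\beta$, then for each $R\ge1$, with $\mathbf P_{t_0}$-probability at least $1-C/R$,*
$$
\tfrac18\beta(t)\Phi(p(t))+\mathcal W(t)\le\log R+C\log\big((1+t)\beta(t)\big)\quad\text{for all }t\ge t_0.\tag{13}
$$
*Here $C$ depends only on $\lambda,\mathbb G,q,\ell$.*

*Proof.* For $F\in C_c^\infty(P)$, let
$$
f(r,x)=\mathbf E\big[F(p(t))e^{\mathcal W(t)-\mathcal W(r)}\mid p(r)=x\big].
$$
By differentiability of solutions in the initial point [14, Ch. 2], $f$ has polynomially bounded derivatives and solves $\partial_rf+\mathcal Lf+Wf=0$. The Gaussian weight justifies the integrations by parts below.

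Let $\mathcal N(r)=\int f^2e^{-\beta\Phi}dp$, and let $\rho$ have density $f^2e^{-\beta\Phi}/\mathcal N$. Integration by parts in the definition of $I$ gives $\mathcal NI\le4T^2\int|Xf|^2e^{-\beta\Phi}dp$. Hence
$$
\dot{\mathcal N}=2T\int|Xf|^2e^{-\beta\Phi}dp-\mathcal N\rho(2W+\dot\beta\Phi)\ge-\lambda\frac{\dot\beta}\beta\mathcal N .
$$
By the Cauchy–Schwarz inequality,
$$
\big(\mathbf E_{t_0}F(p(t))e^{\mathcal W(t)}\big)^2\le\Big(\frac{\beta(t_0)}{2\pi}\Big)^{d/2}\beta(t)^\lambda\int F^2e^{-\beta(t)\Phi}dp .
$$
Letting $F\ge0$ increase to $e^{(\beta(t)-b)\Phi/2}$ proves (12).

For (13), Itô's formula shows that the drift of $e^{\beta\Phi/8+\mathcal W}$ is at most
$$
C\beta(1+\Phi)e^{\beta\Phi/8+\mathcal W}\le C\beta e^{\beta\Phi/4+\mathcal W}.
$$
Consider the positive process $(1+t)^{-2}\beta^{-1-\lambda/2}e^{\beta\Phi/8+\mathcal W}$. By (12) with $b=\beta/2$, its initial mean is at most $C$, and the positive part of its drift has mean at most $C(1+t)^{-2}$. By optional stopping, it exceeds $R$ with probability at most $C/R$. ∎

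*Proof of Theorem 2.* Since $\gamma\kappa<1$, we have $T^{-\kappa}\dot\beta/\beta\to0$. By Lemma 5b), condition (11) holds with $W=0$ when $t_0$ is large. Letting $R\to\infty$ in (13) gives $\Phi(p(t))=O(T(t)\log t)$ almost surely under $\mathbf P_{t_0}$. By (3) and the Markov property, the same holds from every $p(0)\in P^\circ$. ∎

*Proof of Theorem 3a).* We use the global inequality at high temperature and the local one afterwards. Take $t_0=1$, and define $t_1>\tau$ by $T(t_1)=\tau^{-1/(2\kappa)}$. For $t>\tau$,
$$
\dot\beta/\beta=(\gamma/\tau)\,T^{1/\gamma}.\tag{14}
$$
Hence $T^{-\kappa}\dot\beta/\beta\le\gamma\tau^{-1/2}$ for $t\le t_1$, and $T^{1-s}\dot\beta/\beta\le\gamma/\tau$ for all $t$.

Let $\chi$ be as in Lemma 5a). Put $W=0$ for $t<t_1$, and $W=-C\dot\beta(1-\chi)$ for $t\ge t_1$. For large $\tau$, Lemma 5 gives (11) with $\lambda$ independent of $\tau$.

Apply (13) with $R=\tau$. With $\mathbf P_1$-probability at least $1-C/\tau$, we have $\Phi(p(t))\le CT(t)\log t$ at every $t\ge t_1$ with $\mathcal W(t)=0$. Now
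$$
T\log t=T\log\tau+\gamma^{-1}T\log\beta,
$$
which tends to zero uniformly on $t\ge t_1$ as $\tau\to\infty$. For large $\tau$, continuity shows that such a path stays in the interior of $\{\chi=1\}$ after $t_1$. So $\mathcal W\equiv0$ and $p(t)\to q$.

Finally, the actual law of $p(1)$ does not depend on $\tau$, and it is absolutely continuous by (3). So the actual probability of failure also tends to zero. ∎

## V. Failure above the Critical Exponent

Throughout this section, we assume that
$$
q\in P^\circ,\qquad D^1,\dots,D^j\text{ have constant dimension near }q,\qquad D^j(q)\ne P.\tag{15}
$$

### A. Slow coordinates

We first construct coordinates transverse to $D^j$ that the controls can barely move.

**Lemma 7.** *Let $\Pi^\perp$ be the orthogonal projection of $P$ onto $D^j(q)^\perp$. Near $q$ there is a smooth map $\phi$, independent of $T$, with $\phi=\Pi^\perp y+O(|y|^2)$ and $|X\phi|\le C\,\Xi_j$.*

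*Proof.* Let $\Sigma_i=\{p:y\perp D^i(p)\}$. The differential of $Y_B\Phi$ at $q$ is $\langle Bq,\cdot\rangle$. So near $q$, the $\Sigma_i$ are nested manifolds with $T_q\Sigma_i=D^i(q)^\perp$, and the distance $\Delta_i$ to $\Sigma_i$ satisfies $\Delta_i\le C\xi_i$. It suffices to apply the following local claim to the components of $\Pi^\perp y$ on $\Sigma_j$.

*Claim.* Let $D^1\subset\dots\subset D^j$ be subbundles of the tangent bundle of a manifold $M$, with $[D^i,D^i]\subset D^{i+1}$. Here $D^{j+1}$ means the whole tangent bundle. Let $\Sigma_1\supset\dots\supset\Sigma_j\ni q$ be submanifolds with $T_q\Sigma_i\oplus D^i(q)=T_qM$. Then every smooth function on $\Sigma_j$ has an extension $\phi$ near $q$ with
$$
\big|d\phi|_{D^i}\big|\le C\Delta_i\cdots\Delta_j,\qquad 1\le i\le j.
$$

*Base case.* For $j=0$, with $\Sigma_0=M$, there is nothing to prove.

*Inductive step.* First extend the function to $\Sigma_1$, by applying the induction hypothesis to the bundles $D^i\cap T\Sigma_1$, $2\le i\le j$. Let $(Z_a)$ be a frame of $D^1$. Use the coordinates $p=\exp(\sum_a\theta_aZ_a)\sigma$ with $\sigma\in\Sigma_1$, and set $\phi(p)=\phi(\sigma)$.

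The radial field in $\theta$ is $R=\sum_a\theta_aZ_a$, and $R\phi=0$. Thus every vector field $U$ satisfies
$$
R(U\phi)=\sum_a\theta_a[Z_a,U]\phi-\sum_a(U\theta_a)Z_a\phi.\tag{16}
$$
Let $F_i$ be the supremum of $\big|d\phi|_{D^i}\big|$ on the ray from $\sigma$ to $p$. For $U=Z_b$, the number $U\theta_a$ differs from the Kronecker symbol by $O(|\theta|)$. So (16) gives $R(Z_b\phi)+Z_b\phi=O(|\theta|F_2)$. Integrating along the ray, we get $F_1\le C|\theta|F_2$.

For $i\ge2$, complete $(Z_a)$ to a frame of $D^i$ by fields $U$ with $U\theta_a=0$ for all $a$. These are tangent to $\Sigma_1$. Integrating (16) for them, and using the bound on $F_1$, we get
$$
F_i\le C(\Delta_i\cdots\Delta_j)(\sigma)+C|\theta|F_{i+1}.
$$
Now $F_{j+1}\le C$ and $|\theta|\le C\Delta_1(p)\le C\Delta_i(p)$, whence also $\Delta_i(\sigma)\le C\Delta_i(p)$. Downward induction on $i$ proves the claim. ∎

### B. Almost sure failure

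The idea of the next proof is an entropy count. Concentrating at $q$ requires a mean squared error of at least $dT$, on average along the cooling. But on converging paths only the directions in $D^j$ can fluctuate, and there are at most $d-1$ of them. The first fact is a form of the second law of thermodynamics, in the spirit of [15].

**Theorem 8.** *Assume (15). There is $c_0>0$, depending only on $\mathbb G,q,\ell,j$, with the following property. If*
$$
\int_0^\infty T^j\,dt<\infty\qquad\text{and}\qquad|\dot T|\le c_0T^j\ \text{ for all large }t,
$$
*then from every $p(0)\in P^\circ$ the solution of (2) converges to $q$ with probability zero.*

*Proof.* Suppose not. Let $r>0$ be small. The constants below do not depend on $r$, $t_0$ or the schedule. Consider the event
$$
\Omega=\{\,|y(t)|\le r\text{ for all }t\ge t_0,\ \text{ and }y(t)\to0\,\}.
$$
By (3), $\mathbf P_{t_0}(\Omega)>0$ for large $t_0$. We also take $t_0$ so large that $T(t_0)\le r^2$, $\int_{t_0}^\infty T^j\le r^2$, and $|\dot T|\le c_0T^j$ after $t_0$.

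Let $\mathbf Q=\mathbf P_{t_0}(\,\cdot\mid\Omega)$. Its entropy relative to $\mathbf P_{t_0}$ is $L=-\log\mathbf P_{t_0}(\Omega)$. By Föllmer's form of Girsanov's theorem [16], there is an adapted $\vartheta$ such that $w-\int\vartheta\,dt$ is a $\mathbf Q$-Wiener process and $\mathbf E_{\mathbf Q}\int_{t_0}^\infty|\vartheta|^2dt\le2L$.

Let $\rho_t$ be the law of $p(t)$ under $\mathbf Q$. It is absolutely continuous. From now on, $I$ and $\|\cdot\|$ refer to $\rho_t$ and $T(t)$. Put
$$
J=I+T\,\mathbf E_{\mathbf Q}|\vartheta|^2,\qquad \Gamma(t)=\int_t^\infty J .
$$

*Step 1: entropy balance.* Let $\varphi_e(t,\cdot)\in C_c^\infty(P^\circ)$ be piecewise constant in $t$. The function
$$
W=-\tfrac12\dot\beta\Phi+\tfrac14\beta\sum_e\big(2\delta(\varphi_eX_e)-\varphi_e^2\big)
$$
satisfies (11) with $\lambda=0$. Restrict (12) to $\Omega$, apply Jensen's inequality, and take the supremum over $\varphi$. This supremum produces $\int\beta I$, because $I$ is a supremum of continuous functions of $t$. For $0<b\le\beta(t)$, we obtain
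$$
(\beta-b)\|y\|^2\le G+d\log\frac\beta b,\qquad G(t):=6L+\int_{t_0}^t\Big[\big(\|y\|^2-d\,T\big)\dot\beta-\beta J\Big].\tag{17}
$$
In particular, $J$ is locally integrable and $G\ge0$.

Fix $t$, and let $b=\beta(t)/2$. By (17), at later times the function $\big(G+d\log(\beta/b)\big)/(\beta-b)$ is nonnegative and has derivative at most $-J$. Therefore
$$
\beta\Gamma\le2(G+d).\tag{18}
$$

*Step 2: fast directions.* Let $f(p)$ be the orthogonal projection of $y$ onto $D^j(p)$, cut off outside a fixed neighborhood of $q$. It is a combination of the $Y_B$, $B\in\mathcal B_j$, with smooth coefficients vanishing at $q$. For $|y|\le r$,
$$
f\Phi=|f|^2,\qquad \operatorname{div}f\le d-1+Cr,\qquad |y|^2\le|f|^2+2|\phi|^2+Cr^2|y|^2 .
$$
Bound $\rho_t(\delta(f))$ by Lemma 4c) and Young's inequality. For small $r$, this gives
$$
\|y\|^2\le\big(d-\tfrac12\big)T+CT^{1-j}I+C\|\phi\|^2.\tag{19}
$$

*Step 3: slow directions.* Apply Itô's formula to $|\phi|^2$ under $\mathbf Q$. Bound the term containing $\mathcal L$ by (6), and the term containing $\vartheta$ by the Cauchy–Schwarz inequality. On the support of $\rho_t$, we have $|\phi|\le Cm\le Cr$. So Lemmas 7 and 4b) give
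$$
\Big|\frac d{dt}\|\phi\|^2\Big|\le C\sqrt J\,\|\Xi_jm\|\le C\sqrt J\,\sqrt{T^j\Theta+r^2I}\le CrJ+\frac Cr\,T^j\Theta .
$$
By (19), $T^j\Theta\le C(T^{j+1}+TI+T^j\|\phi\|^2)$.

Let $K(t)$ be the supremum of $\|\phi\|^2$ over $[t,\infty)$. Since $\|\phi\|\to0$ under $\mathbf Q$, integration up to infinity and the choice of $t_0$ give $K\le Cr(T+\Gamma+K)$. For small $r$, it follows that
$$
\|\phi\|^2\le Cr(T+\Gamma).\tag{20}
$$

*Step 4: the contradiction.* The hypothesis gives $\dot\beta T^{1-j}\le c_0\beta$. By (19) and (20), for some constant $C_1$,
$$
\dot G\le-\big(\tfrac12-C_1r\big)\frac{\dot\beta}\beta+C_1r\dot\beta\Gamma-(1-C_1c_0)\beta J .
$$
Take $c_0$ and $r$ at most $1/(4C_1)$. Since $\frac d{dt}(\beta\Gamma)=\dot\beta\Gamma-\beta J$, we get
$$
\frac d{dt}\big(G-C_1r\beta\Gamma\big)\le-\frac14\frac{\dot\beta}\beta .
$$
So $G-C_1r\beta\Gamma\to-\infty$. But this quantity is at least $-d$, by (18) and $G\ge0$. ∎

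*Proof of Theorem 3b).* Put $j=\lfloor1/\gamma\rfloor+1$. Then $j\le s-1$, so (15) holds. Also $\gamma j>1$, so $T^j$ is integrable. By (14), $|\dot T|/T^j=(\gamma/\tau)T^{1/\gamma-\lfloor1/\gamma\rfloor}$. This is at most $c_0$ when $\tau$ is large, and it tends to zero when $1/\gamma$ is not an integer. ∎

### C. Examples

*1. Rigid formations.* Let $q\in P^\circ$ be infinitesimally rigid. Then $D^1(q)^\perp$ consists of the matrices $qO$ with $O$ skew-symmetric. Since $\langle qO,K_{ef}q\rangle=2\langle z_e^*,Oz_f^*\rangle$, and the edges at a vertex span $\mathbb R^n$, no nonzero such matrix is orthogonal to $D^2(q)$. So $q$ is regular of depth two, and the critical temperature is of order $1/t$.

*2. Paths.* By Lemma 1, the fields in $D^j$ move an end agent within the span of $2^{j-1}$ edge vectors. Hence $s\ge1+\log_2n$, as claimed in Remark II.

*3. The plane.* At a generic target, the edge vectors of each subtree with $n+2$ vertices span $\mathbb R^n$. Since $B_{ef}q=\alpha_ez_f^{*\top}$, Lemma 1 gives $s\le\kappa-1$. For $n=2$, the critical exponent of every connected graph with $N\ge4$ is therefore $1$ or $1/2$. For a path it is $1/2$, because $\dim\mathfrak d_2\le2N-3<d$.

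*4. Exponential cooling.* The stochastic system of [1] is (2) with $\ell(z)=|z|$, with $\omega$ deleted, and with $T=\frac12c_1^2e^{-2c_2t}$.

**Corollary 9.** *Let $p(0),q\in P^\circ$. Suppose that $z_e^*\ne0$ for every edge and that $\dim D^1$ is constant near $q$. For every $c_1>0$ and all sufficiently small $c_2>0$, the system of [1] has probability zero of converging to $q$ without a collision between neighbors.*

*Proof.* Take $\varepsilon<\min_e|z_e^*|$. Theorem 8 applies to (2) with $j=1$ when $2c_2\le c_0$. Deleting $\omega$ shifts the Wiener processes by a drift of size $O(\sqrt T)$. Since $\int T<\infty$, Girsanov's theorem shows that null events remain null.

A collision-free path of [1] stays in $P^\circ$. If it converges to $q$, then it solves the smoothed equation from some integer time on. The Markov property completes the proof. ∎

The assumptions on $q$ hold for both the star and the circle simulated in [1], since the vectors $A_eq$ are linearly independent there.

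## VI. Conclusion

We have shown that annealing, with a smoothing and a divergence correction, turns the law of [1] into an almost surely convergent one for $N\ge n+2$ agents that do not start in a hyperplane. One polynomial schedule serves all connected graphs in a given dimension. For a regular target and sufficiently stretched schedules, the derived flag gives the exact boundary between success and failure.

Two questions remain open. We do not know whether the probability of convergence equals one for a fixed $\tau$ when $1/\kappa\le\gamma\le1/(s-1)$. We also do not know whether the divergence correction is necessary in Theorem 2.

## References

[1] X. Chen, "Decentralized formation control with a quadratic Lyapunov function," American Control Conference, 2015. arXiv:1412.6726.

[2] X. Chen and R. W. Brockett, "Centralized and decentralized formation control with controllable interaction laws," IEEE Conference on Decision and Control, 2014.

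[3] L. Krick, M. E. Broucke and B. A. Francis, "Stabilisation of infinitesimally rigid formations of multi-robot networks," *Int. J. Control* 82, 2009.

[4] X. Chen, M.-A. Belabbas and T. Başar, "Global stabilization of triangulated formations," *SIAM J. Control Optim.* 55, 2017.

[5] Z. Sun, M.-C. Park, B. D. O. Anderson and H.-S. Ahn, "Distributed stabilization control of rigid formations with prescribed orientation," *Automatica* 78, 2017.

[6] J. Zhao, Y. Wu and H. Garcia de Marina, "Almost-global planar formation control on any connected graph without a common orientation," arXiv:2611.27595, 2026.

[7] B. Hajek, "Cooling schedules for optimal annealing," *Math. Oper. Res.* 13, 1988.

[8] R. A. Holley, S. Kusuoka and D. W. Stroock, "Asymptotics of the spectral gap with applications to the theory of simulated annealing," *J. Funct. Anal.* 83, 1989.

[9] W. Xi, X. Tan and J. S. Baras, "Gibbs sampler-based coordination of autonomous swarms," *Automatica* 42, 2006.

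[10] F. Baudoin, M. Hairer and J. Teichmann, "Ornstein–Uhlenbeck processes on Lie groups," *J. Funct. Anal.* 255, 2008.

[11] K. Elamvazhuthi and S. Berman, "Density stabilization strategies for nonholonomic agents on compact manifolds," *IEEE Trans. Automat. Control* 69, 2024.

[12] K. Elamvazhuthi, "Noise-induced navigation in non-convex domains and compact manifolds," arXiv:2610.10949, 2026.

[13] L. Hörmander, "Hypoelliptic second order differential equations," *Acta Math.* 119, 1967.

[14] N. V. Krylov, *Controlled Diffusion Processes*, Springer, 1980.

[15] C. Jarzynski, "Nonequilibrium equality for free energy differences," *Phys. Rev. Lett.* 78, 1997.

[16] H. Föllmer, "An entropy approach to the time reversal of diffusion processes," in *Stochastic Differential Systems*, Lecture Notes in Control and Information Sciences 69, Springer, 1985.
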